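\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How Much Cyclic Monotonicity Does the Tight Rate\\ of the Proximal Point Algorithm Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex function, the residual of the proximal point algorithm after $N$ steps is at most the initial distance to a minimizer divided by the sum of the step sizes. This bound is tight, and its standard proofs add up subgradient inequalities around a cycle of length $N+1$. We determine, up to an additive constant, how long the cycles have to be. The least $m$ for which the bound holds for all $m$-cyclically monotone maximal monotone operators lies between $\log^*N-5$ and $\log^*N+12$, where $\log^*$ is the iterated logarithm. In particular, no fixed order works for all $N$, even in the plane. For fixed $m\geq13$ the bound holds up to a constant factor, and the best factor exceeds one by the reciprocal of a tower of twos of height $m+O(1)$.

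\bigskip
\noindent\textbf{Keywords:} proximal point algorithm, cyclic monotonicity, performance estimation, tight convergence rate, iterated logarithm.
\end{abstract}

\section{Introduction}

Consider the inclusion problem
\begin{equation}\label{model}
\text{find } x_*\in\mathcal H \text{ such that } 0\in Ax_*,
\end{equation}
where $A$ is a set-valued operator on a real Hilbert space $\mathcal H$. For an integer $m\geq2$, the operator is called \emph{$m$-cyclically monotone} if
\begin{equation}\label{cyc}
\sum_{k=1}^m\langle w_k,z_k-z_{k+1}\rangle\geq0
\quad\text{whenever } w_k\in Az_k \text{ and } z_{m+1}=z_1.
\end{equation}
Points may be repeated, so the condition gets stronger as $m$ grows. We write $\mathcal M_m(\mathcal H)$ for the class of maximal monotone operators that satisfy it. Thus $\mathcal M_2(\mathcal H)$ contains all maximal monotone operators. By a theorem of Rockafellar \cite{Roc66}, the intersection of all the classes consists of the subdifferentials of closed proper convex functions.

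We study the proximal point algorithm (PPA, Algorithm~\ref{alg}) for \eqref{model}. It originates in the work of Moreau \cite{Mor65}, Martinet \cite{Mar70} and Rockafellar \cite{Roc76}; see \cite{PS10} for a survey.

\begin{algorithm}[h]
\caption{PPA}\label{alg}
\SetKwInOut{Input}{input}
\Input{$A\in\mathcal M_2(\mathcal H)$, $x_0\in\mathcal H$, and step sizes $\alpha_1,\dots,\alpha_N>0$.}
\For{$i=1:N$}{$x_i=(\mathrm{Id}+\alpha_iA)^{-1}x_{i-1}$.}
\end{algorithm}

\noindent The \emph{residuals} of the algorithm are
\begin{equation}\label{run}
g_i=\frac{x_{i-1}-x_i}{\alpha_i}\in Ax_i,\qquad 1\leq i\leq N.
\end{equation}
Throughout, $T=\sum_{i=1}^N\alpha_i$ and $R=\|x_0-x_*\|$, where $x_*$ is any solution of \eqref{model}.

\subsection{Convergence in residual norm}

The worst-case residual is known at the two ends of the scale $\mathcal M_2\supseteq\mathcal M_3\supseteq\cdots$. For subdifferentials, Gu and Yang proved the following statement, conjectured in \cite{THG17siopt}, by constructing optimal multipliers for a performance estimation problem.

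\begin{theorem}[\cite{GY23}]\label{thm:convex}
If $A=\partial f$ for a closed proper convex function $f$ on $\mathbb R^n$, then
\begin{equation}\label{bound}
\|g_N\|\leq R/T.
\end{equation}
Equality holds for $f(x)=R|x|/T$ on $\mathbb R$ with $x_0=-R$.
\end{theorem}

\noindent Inequality \eqref{bound} can also be read off from an estimate of G\"uler \cite[Lemma~2.2]{Gul91}, and a proof by a potential function is given in \cite{BUGDT26}. For general maximal monotone operators, even the order of convergence is different.

\begin{theorem}[\cite{GY20}]\label{thm:monotone}
If $A\in\mathcal M_2(\mathbb R^n)$ and all step sizes are equal, then
\[
\|g_N\|\leq\sqrt N\,(1-1/N)^{(N-1)/2}\,R/T\qquad(N\geq2),
\]
and this is tight for $n\geq2$.
\end{theorem}

The intermediate classes have been studied in \cite{Asp70,BH77,BBBRW07}, among other places. Asplund \cite{Asp70} showed that a bounded linear operator is $m$-cyclically monotone exactly when its numerical range lies in the sector $|\arg z|\leq\pi/m$. The theory of analytic semigroups therefore suggests the order $1/T$ as soon as $m\geq3$. It does not say at which point of the scale the exact inequality \eqref{bound} sets in for nonlinear operators.

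To make this question precise, let $m(N)$ be the least $m\geq2$ such that \eqref{bound} holds for every $\mathcal H$, every $A\in\mathcal M_m(\mathcal H)$ with a zero $x_*$, every $x_0$, and all $\alpha_1,\dots,\alpha_N>0$. Let $C_m\in[1,\infty]$ be the least constant such that $\|g_N\|\leq C_mR/T$ holds for all these data and all $N$. Theorem~\ref{thm:monotone} gives $C_2=\infty$, and the proof of Theorem~\ref{thm:convex} gives $m(N)\leq N+1$.

\subsection{Contribution and organization}

Define the tower function and the iterated logarithm by
\[
\tau_0=1,\qquad\tau_{k+1}=2^{\tau_k},\qquad\log^*N=\min\{k\geq0:\tau_k\geq N\}.
\]
We prove that
\begin{alignat}{2}
\log^*N-5&\leq m(N)\leq\log^*N+12&\qquad&(N\geq2),\label{main1}\\
1+\frac1{\tau_{m+6}}&\leq C_m\leq1+\frac1{\tau_{m-11}}&&(m\geq13).\label{main2}
\end{alignat}
So the tight convex rate uses very little of convexity. For example, $16$-cyclic monotonicity yields \eqref{bound} for arbitrary step sizes and all $N\leq2^{48}$. Nevertheless, no fixed order yields it for all $N$. The counterexamples are Lipschitz continuous maps on $\mathbb R^2$, and their step sizes are constant. We are not aware of an earlier sublinear upper bound, or an unbounded lower bound, for $m(N)$.

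Section~\ref{sec:pep} relates performance estimation to cycles and collects some basic facts. Section~\ref{sec:chains} constructs the short cycles that replace the long one. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, which ends with the consequence for performance estimation proofs. Section~\ref{sec:end} concludes.

\section{Performance estimation and cycle inequalities}\label{sec:pep}

In performance estimation \cite{DT14,THG17mp,THG17siopt}, a worst-case bound is the value of a semidefinite program (SDP), and a dual solution is a proof of the bound. It is noted in \cite{THG17mp} that eliminating function values from the constraints leads to inequalities indexed by cycles. The recent work \cite{BUGDT26} measures the complexity of a dual solution by the number of inequalities and squares it uses. The measure relevant here is the length of its cycles.

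\subsection{Multipliers as sums of cycles}

Put $g_*=0$. For $A=\partial f$, the constraints are
\[
f(x_j)\geq f(x_i)+\langle g_i,x_j-x_i\rangle,\qquad i,j\in\{*,1,\dots,N\}.
\]
Regard the multiplier of this inequality as a flow on the edge $i\to j$. In a proof of \eqref{bound} the function values cancel. Hence the flow is conserved at every vertex, and it is a nonnegative combination of cycles. A cycle $\gamma=(i_1,\dots,i_r)$ of $r\geq2$ distinct indices contributes
\[
S_\gamma=\sum_{k=1}^r\langle g_{i_k},x_{i_k}-x_{i_{k+1}}\rangle,\qquad i_{r+1}=i_1.
\]

\begin{definition}[Certificate]\label{def:cert}
For given step sizes, a \emph{certificate of order $m$} is an identity
\[
\|x_0-x_*\|^2-T^2\|g_N\|^2=\sum_\gamma\lambda_\gamma S_\gamma+(\text{a sum of squared norms})
\]
between quadratic forms in $x_0-x_*,\dots,x_N-x_*$, where $\lambda_\gamma\geq0$ and every cycle $\gamma$ has length at most $m$.
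\end{definition}

\noindent Such a certificate proves \eqref{bound} on $\mathcal M_m$. For the multipliers of \cite[Section~3.2]{GY23}, the only edge leaving $*$ is $*\to N$, the edges between iterates join consecutive indices, and the edge $1\to*$ has positive weight. Every decomposition of them therefore contains the cycle $*\to N\to N-1\to\dots\to1\to*$, of length $N+1$.

\subsection{Basic identities and an error budget}

Until the end of Section~\ref{sec:upper}, the operator $A$ is monotone but need not be maximal. A \emph{run} is any finite sequence satisfying \eqref{run} with positive step sizes. For a run with $N$ steps, put
\[
t_i=\sum_{j\leq i}\alpha_j,\quad u_i=T-t_i,\quad\ell=\|g_N\|,\quad e_i=\|g_i\|^2-\ell^2,\quad I_i=\sum_{j>i}\alpha_je_j.
\]
Monotonicity at $x_i$ and $x_{i+1}$ gives $\langle g_i-g_{i+1},g_{i+1}\rangle\geq0$, that is,
\begin{equation}\label{mono}
\|g_i-g_{i+1}\|^2\leq e_i-e_{i+1}.
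\end{equation}
In particular, $e_1\geq\dots\geq e_N=0$.

It is convenient to use the remaining time as a variable. Set $g(u)=g_i$ and $e(u)=e_i$ for $u_i<u\leq u_{i-1}$, and define
\[
I(u)=\int_0^ue(w)\,dw,\qquad v(u)=\frac1u\int_0^ug(w)\,dw,\qquad V(u)=\int_0^u\|g(w)-v(u)\|^2dw.
\]
Then $I(u_i)=I_i$. Since $e(\cdot)$ is nondecreasing,
\begin{equation}\label{Iconv}
I(\theta u)\leq\theta I(u),\qquad0\leq\theta\leq1.
\end{equation}
For $i\leq j$ and $1\leq a\leq N$, polarization gives
\begin{equation}\label{polar}
\langle g_a,x_i-x_j\rangle-\ell^2(u_i-u_j)=\frac12\int_{u_j}^{u_i}\bigl(e_a+e(w)-\|g(w)-g_a\|^2\bigr)dw.
\end{equation}
As in \cite{Gul91}, we expand $\|x_{a-1}-z\|^2-\|x_a-z\|^2$ and sum over $a$. Since $T^2=\sum_a(2\alpha_au_a+\alpha_a^2)$, this gives, for every $z\in\mathcal H$,
\begin{equation}\label{energy}
\|x_0-z\|^2-\|x_N-z\|^2-T^2\ell^2=\sum_{a=1}^N\Bigl[2\alpha_a\bigl(\langle g_a,x_a-z\rangle-\ell^2u_a\bigr)+\alpha_a^2e_a\Bigr].
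\end{equation}

We shall compare the expression in parentheses with
\[
Q_a=\frac{M_a}2-\frac{I_a}8,\qquad\text{where }M_a=\max_{a\leq r\leq N}(t_r-t_a)e_r.
\]
These numbers may be negative, but they satisfy
\begin{equation}\label{budget}
2\sum_{a=1}^N\alpha_aQ_a+\frac38\sum_{a=1}^N\alpha_a^2e_a\geq0.
\end{equation}
To see this, let $\tilde e(t)=e_j$ for $t_{j-1}<t\leq t_j$. If $t\in(t_{a-1},t_a]$ and $2t\in(t_{r-1},t_r]$, then $r\geq a$ and
\[
t\,\tilde e(2t)\leq(t_r-t)e_r\leq M_a+(t_a-t)e_a.
\]
Integrate the left side over $(0,T/2]$ and the nonnegative right side over $(0,T]$. The result is
\[
\frac14\int_0^Tt\,\tilde e(t)\,dt\leq\sum_a\alpha_aM_a+\frac12\sum_a\alpha_a^2e_a.
\]
The integral equals $\sum_a\alpha_aI_a+\frac12\sum_a\alpha_a^2e_a$, and \eqref{budget} follows.

\section{The short cycles}\label{sec:chains}

\subsection{Heuristics}

This subsection only motivates the construction. In the convex case, one bounds $\langle g_a,x_a-x_*\rangle$ from below by linking $x_a$ to $x_N$ through all the iterates in between. Skipping iterates causes a loss, which by \eqref{polar} is governed by the oscillation of the residuals. Inequality \eqref{budget} leaves room for a loss of a small multiple of $I_a$.

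Suppose that $V(u)\leq cI(u)$ for all $u$. Then the mean residual changes by a bounded amount each time the remaining time is halved. A single link that divides the remaining time by $2^d$ thus loses about $d^2I(u)$. After this link, $I$ is smaller by the factor $2^{-d}$, so the next link can afford an exponentially larger $d$. In this way $k$ links divide the remaining time by a tower of height $k$.

The required bound on $V$ is itself proved with short cycles, by induction on the number of steps.

\subsection{The chains}

Let $(\mathrm P_n)$ be the statement that every run of $A$ with $N\leq n$ steps, whatever its starting point and step sizes, satisfies
\begin{equation}\label{P}
\|x_0-x_N\|^2\geq T^2\|g_N\|^2-\frac T{24}\sum_{j=1}^N\alpha_j\bigl(\|g_j\|^2-\|g_N\|^2\bigr).
\end{equation}
In this subsection we fix a run with $N$ steps and assume $(\mathrm P_{N-1})$.

\begin{definition}[Chain]
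A \emph{chain} from $a$ to $b$ with $r$ links is a sequence of indices $1\leq a=b_0\leq b_1\leq\dots\leq b_r=b\leq N$. Its \emph{value} is $\sum_{k=1}^rq(b_{k-1},b_k)$, where
\[
q(i,j)=\langle g_j,x_i-x_j\rangle-\ell^2(u_i-u_j).
\]
\end{definition}

\noindent We use three kinds of links from an index $i$ with $1\leq i<N$. A chain that has reached $N$ stays there. Since $q(N,N)=u_N=I_N=0$, such links do not affect the estimates.

\medskip
\noindent(i) \emph{Random links.} Fix $r$ with $i<r\leq N$ and put $L=t_r-t_i$. Draw $j\in\{i+1,\dots,r\}$ with probability $\alpha_j/L$. With sums taken over this range,
\begin{align*}
2\sum\alpha_j\langle g_j,x_i-x_j\rangle&=\|x_i-x_r\|^2+\sum\alpha_j^2\|g_j\|^2,\\
2\sum\alpha_j(u_i-u_j)&=L^2+\sum\alpha_j^2.
\end{align*}
Hence $2L\,\mathbb Eq(i,j)\geq\|x_i-x_r\|^2-L^2\ell^2$. Applying \eqref{P} to the run $x_i,\dots,x_r$, we get
\begin{equation}\label{random}
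\mathbb Eq(i,j)\geq\frac12(t_r-t_i)e_r-\frac{I_i}{48}.
\end{equation}
If $r=N$, the second identity also gives $\mathbb Eu_j\leq u_i/2$, and then \eqref{Iconv} gives
\begin{equation}\label{half}
\mathbb EI_j\leq I_i/2.
\end{equation}

\medskip
\noindent(ii) \emph{Jumps.} Let $0<u\leq u_1$, say $u_p<u\leq u_{p-1}$ with $p\geq2$. The points $x_p+(u-u_p)g_p,\,x_p,\dots,x_N$ form a run with at most $N-1$ steps, of sizes $u-u_p,\alpha_{p+1},\dots,\alpha_N$. For this run, \eqref{P} reads $u^2\|v(u)\|^2\geq u^2\ell^2-uI(u)/24$. Therefore
\begin{equation}\label{var}
V(u)=I(u)+u\bigl(\ell^2-\|v(u)\|^2\bigr)\leq\tfrac{25}{24}I(u).
\end{equation}
We now use the standard dyadic argument for functions of bounded mean oscillation \cite{JN61}. The vector $v(u)$ is the midpoint of the means of $g$ over the two halves of $(0,u]$, so $u\|v(u/2)-v(u)\|^2\leq V(u)$. Let $d\geq1$ be an integer and $\theta=2^{-d}$. The triangle inequality, \eqref{var} and \eqref{Iconv} give $\|v(\theta u)-v(u)\|^2\leq\frac{25}{24}d^2I(u)/u$. Consequently,
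\begin{equation}\label{tail}
\int_0^{\theta u}\|g(w)-v(u)\|^2dw=V(\theta u)+\theta u\|v(\theta u)-v(u)\|^2\leq\tfrac{25}{24}(1+d^2)\theta I(u).
\end{equation}
Take $u=u_i$. Choose $w\in(0,\theta u_i]$ at which the integrand is at most its mean, and let $j$ be the index with $u_j<w\leq u_{j-1}$. By \eqref{polar},
\[
q(i,j)\geq-\frac12\int_0^{u_i}\|g(w)-g_j\|^2dw=-\frac12\bigl(V(u_i)+u_i\|g_j-v(u_i)\|^2\bigr).
\]
Thus the index $j$, which we call a jump of depth $d$, satisfies
\begin{equation}\label{jump}
u_j\leq2^{-d}u_i,\qquad q(i,j)\geq-\tfrac{25}{48}(2+d^2)I_i.
\end{equation}

\medskip
\noindent(iii) \emph{The final link.} By \eqref{mono} and the Cauchy--Schwarz inequality, $\|g_j-g_N\|^2\leq Ne_j$ for all $j$. Hence \eqref{polar} gives
\begin{equation}\label{final}
q(i,N)\geq-\tfrac12NI_i.
\end{equation}

\medskip
We assemble these links, starting from $a<N$. The first link is random, with an $r>a$ that attains $M_a$. The next eight links are random with $r=N$. By \eqref{random}, \eqref{half} and $I_{b_1}\leq I_a$, the expected value of these nine links is at least
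\[
\frac{M_a}2-\frac{I_a}{48}-\frac{I_a}{48}\Bigl(1+\frac12+\dots+\frac1{2^7}\Bigr)\geq\frac{M_a}2-\frac{I_a}{16},
\]
and $\mathbb EI_{b_9}\leq2^{-8}I_a$.

Next we make $k$ jumps, of depths $3\tau_0,\dots,3\tau_{k-1}$. For $0\leq j\leq k$ we have $u_{b_{9+j}}\leq\tau_j^{-3}u_{b_9}$, and so $I_{b_{9+j}}\leq\tau_j^{-3}I_{b_9}$. Since $\sum_j\tau_j^{-1}<1.82$ and $\sum_j\tau_j^{-3}<1.15$, the jumps have total value at least
\[
-\frac{25}{48}\sum_{j\geq0}\frac{2+9\tau_j^2}{\tau_j^3}\,I_{b_9}\geq-10I_{b_9}.
\]
If $N\leq\tau_k^3$, we may append the final link, whose value is at least $-I_{b_9}/2$ by \eqref{final}. With or without it, the expected value of the chain is at least
\[
\frac{M_a}2-\Bigl(\frac1{16}+\frac{10.5}{256}\Bigr)I_a\geq Q_a.
\]
Some realization has at least this value. For $a=N$, the constant chain has value $0=Q_N$. We have shown the following.

\begin{lemma}\label{lem:chain}
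Let $A$ be monotone and satisfy $(\mathrm P_{N-1})$. For every run with $N$ steps, every $1\leq a\leq N$ and every $k\geq1$:
\begin{enumerate}
\item[\rm(a)] there is a chain with $k+9$ links and value at least $Q_a$ from $a$ to some $b$ with $u_b\leq\tau_k^{-3}u_a$;
\item[\rm(b)] if $N\leq\tau_k^3$, there is a chain with $k+10$ links and value at least $Q_a$ from $a$ to $N$.
\end{enumerate}
\end{lemma}

\section{Proof of the upper bounds}\label{sec:upper}

Let $A$ be $m$-cyclically monotone with $m\geq13$. A chain from $a$ to $b$ with $r$ links and value at least $Q_a$ can be closed in two ways. Applying \eqref{cyc} to the cycle $b_r\to\dots\to b_0\to b_r$ gives
\begin{equation}\label{close1}
\langle g_a,x_a-x_b\rangle\geq\ell^2(u_a-u_b)+Q_a\qquad\text{if }r+1\leq m.
\end{equation}
If $0\in Ax_*$, applying it to $b_r\to\dots\to b_0\to*\to b_r$ gives
\begin{equation}\label{close2}
\langle g_a,x_a-x_*\rangle\geq\ell^2(u_a-u_b)+Q_a\qquad\text{if }r+2\leq m.
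\end{equation}

We first use \eqref{close1} to prove $(\mathrm P_N)$ for all $N$. The statement $(\mathrm P_1)$ holds with equality. Assume $(\mathrm P_{N-1})$ and consider a run with $N$ steps. For $1\leq a<N$, put
\[
p_a=\langle g_a,x_a-x_N\rangle-\ell^2u_a,\qquad X_a=\int_0^{u_a}\|g(w)-g_a\|^2dw.
\]
Then $X_a\geq u_a\|g_a-v(u_a)\|^2$, and $X_a=u_ae_a+I_a-2p_a$ by \eqref{polar}. Lemma~\ref{lem:chain}(a) with $k=3$ provides a chain with $12$ links and $u_b\leq\theta u_a$, where $\theta=2^{-12}$. By \eqref{close1}, \eqref{polar}, and \eqref{tail} with $d=12$,
\begin{align*}
p_a&\geq Q_a+\langle g_a,x_b-x_N\rangle-\ell^2u_b\\
&\geq Q_a-\frac12\int_0^{\theta u_a}\|g(w)-g_a\|^2dw\\
&\geq Q_a-\theta u_a\|g_a-v(u_a)\|^2-\int_0^{\theta u_a}\|g(w)-v(u_a)\|^2dw\\
&\geq Q_a-\theta X_a-152\,\theta I_a.
\end{align*}
Substituting for $X_a$ yields
\[
(1-2\theta)p_a\geq Q_a-\theta u_ae_a-153\,\theta I_a,
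\]
which also holds for $a=N$ with $p_N=0$. We have $\sum_a\alpha_au_ae_a\leq TI_0$ and, by \eqref{Iconv}, $\sum_a\alpha_aI_a\leq(I_0/T)\sum_a\alpha_au_a\leq TI_0/2$. Hence \eqref{energy} with $z=x_N$, together with \eqref{budget}, gives
\[
(1-2\theta)\bigl(\|x_0-x_N\|^2-T^2\ell^2\bigr)\geq-155\,\theta\,TI_0.
\]
Since $155\,\theta/(1-2\theta)=155/4094<1/24$, inequality \eqref{P} follows and the induction is complete.

Lemma~\ref{lem:chain} now applies to every run. Part (a) with $k=m-11$ and \eqref{close2} give
\[
\langle g_a,x_a-x_*\rangle-\ell^2u_a\geq Q_a-\tau_{m-11}^{-3}\ell^2u_a.
\]
If $N\leq\tau_{m-12}^3$, part (b) with $k=m-12$ gives the same inequality without the last term. We insert these inequalities into \eqref{energy} with $z=x_*$, and use \eqref{budget} and $2\sum_a\alpha_au_a\leq T^2$. This proves our first theorem.

\begin{theorem}\label{thm:upper}
Let $m\geq13$, let $A$ be an $m$-cyclically monotone operator, not necessarily maximal, and let $0\in Ax_*$. Every sequence satisfying \eqref{run} with positive step sizes obeys
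\[
\bigl(1-\tau_{m-11}^{-3}\bigr)\,T^2\|g_N\|^2\leq\|x_0-x_*\|^2-\|x_N-x_*\|^2.
\]
If $N\leq\tau_{m-12}^3$, the factor $1-\tau_{m-11}^{-3}$ can be replaced by $1$. In particular, $\|g_N\|\leq R/T$ in that case.
\end{theorem}

\noindent The last bound is tight for every choice of step sizes, by the example in Theorem~\ref{thm:convex}.

\section{Proof of the lower bounds}\label{sec:lower}

An $m$-cyclically monotone set need not have an extension in $\mathcal M_m$ \cite{BBBRW07}. So it is not enough to exhibit iterates that satisfy the cycle inequalities, and we construct the whole operator. Its inverse is the sum of a normal cone operator, which steers the iterates, and a small non-gradient map, which moves the zero toward the starting point.

Fix $m\geq2$ and $N\geq\tau_{m+5}$, and set
\[
G=\frac{\exp(54)}{54},\qquad\sigma=\frac{G-2}{\ln N},\qquad\omega=\tau_{m+4}^{-1/3},\qquad\varepsilon=N^{-3}.
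\]
Since $10<G<2^{73}$ and $\ln N\geq\tau_{m+4}\ln2$, we have
\begin{equation}\label{sigma}
2m^2\sigma\leq\omega\leq1.
\end{equation}

\subsection{The non-gradient map}

For $(\rho,h)\in\Omega=[0,1+N^{-2}]\times[2,\infty)$, define
\[
\delta(\rho)=1-(1-1/N)\rho,\qquad\varphi(\rho)=G+\sigma\ln\delta(\rho),\qquad Y(h)=\exp(-2h^3),
\]
and
\[
F(\rho,h)=\bigl(F_1(\rho,h),F_2(\rho,h)\bigr)=\bigl(-\varphi'(\rho)Y(h),\ \varphi(\rho)Y'(h)\bigr).
\]
This is the monotone operator associated in \cite{Roc70} with the concave--convex function $\varphi(\rho)Y(h)$. On $\Omega$ we have $1/(2N)\leq\delta\leq1$, and therefore
\begin{equation}\label{phi}
\varphi(0)=G,\qquad\varphi(1)=2,\qquad1\leq\varphi\leq G,\qquad0<-\varphi'\leq N.
\end{equation}

We show that $F$ is $m$-cyclically monotone. Let $z_i=(\rho_i,h_i)$, with $i$ taken modulo $m$, be arbitrary points of $\Omega$. Write $\varphi_i,\delta_i,Y_i$ for the values at these points. Multiplying $Y$ by a positive constant and rotating the cycle, we may assume for this argument that $Y_1=\max_iY_i=1$. Put
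\[
r_i=\ln\frac{\delta_{i+1}}{\delta_i},\qquad D_i=Y_{i+1}-Y_i-Y'(h_i)(h_{i+1}-h_i),\qquad D=\sum_iD_i.
\]
The cycle sum is
\begin{equation}\label{Sigma}
\begin{aligned}
\Sigma&=\sum_i\langle F(z_i),z_i-z_{i+1}\rangle\\
&=\sum_i\varphi_iD_i-\sum_i\varphi_i(Y_{i+1}-Y_i)+\sigma\sum_iY_i\bigl(\exp(r_i)-1\bigr).
\end{aligned}
\end{equation}
The function $Z=\sqrt Y$ is convex on $[2,\infty)$. With $Z_i=Z(h_i)$, it follows that
\[
D_i\geq Z_{i+1}^2-Z_i^2-2Z_i(Z_{i+1}-Z_i)=(Z_{i+1}-Z_i)^2\geq0.
\]
Let $y=1-\min_iY_i$. Then $\sum_i|Z_{i+1}-Z_i|\geq2(1-\min_iZ_i)\geq y$, so
\begin{equation}\label{Dlow}
D\geq y^2/m.
\end{equation}
Let $k\geq1$ be the number of indices with $h_{i+1}\leq h_i$. There are two cases.

\medskip
\noindent(i) $D\geq Gk$. We have $\sum_i\varphi_i(Y_{i+1}-Y_i)=\sum_i(\varphi_i-1)(Y_{i+1}-Y_i)\leq(G-1)k$. The last term of \eqref{Sigma} is at least $-\sigma m\geq-1$. Hence $\Sigma\geq D-Gk\geq0$.

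\medskip
\noindent(ii) $D<Gk$. Put $P_i=\bigl((Gk+1)/Y_i\bigr)^3$. If $h_{i+1}\leq h_i$, then $P_{i+1}\leq P_i$. If $\Delta=h_{i+1}-h_i>0$, then
\[
6h_i^2Y_i\Delta=D_i+Y_i-Y_{i+1}\leq Gk+1,
\]
so $6h_i^2\Delta\leq\zeta$, where $\zeta=P_i^{1/3}>10$. Using $h_i\geq2$, we obtain
\[
\ln P_{i+1}=3\ln\zeta+3\bigl(6h_i^2\Delta+6h_i\Delta^2+2\Delta^3\bigr)
\leq3\ln\zeta+3\zeta+\frac{\zeta^2}{16}+\frac{\zeta^3}{2304}\leq\zeta^3\ln2.
\]
That is, $P_{i+1}\leq2^{P_i}$. There are $m-k$ steps of this second kind, and $P_1\leq2^{222}k^3\leq\tau_{k+4}$. Hence $P_i\leq\tau_{m+4}$, and so $Y_i\geq\omega$, for all $i$.

Summation by parts gives $-\sum_i\varphi_i(Y_{i+1}-Y_i)=\sigma\sum_iY_{i+1}r_i$. Let $r$ be the sum of the positive $r_i$. Since $\sum_ir_i=0$, the negative ones sum to $-r$. Therefore
\begin{align*}
\Sigma&\geq D+\sigma\sum_iY_i\bigl(\exp(r_i)-1-r_i\bigr)+\sigma\sum_i(Y_i+Y_{i+1})r_i\\
&\geq\frac{y^2}m+\sigma\Bigl(\frac{\omega r^2}{2m}-2yr\Bigr)
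\geq\frac{y^2}m-\frac{2m\sigma y^2}\omega\geq0,
\end{align*}
where we used \eqref{Dlow} and \eqref{sigma}. The two cases together give the next lemma.

\begin{lemma}\label{lem:F}
The map $F$ is $m$-cyclically monotone on $\Omega$.
\end{lemma}

\subsection{The residuals}

Let $\alpha_i=1/N$, so that $T=1$ and $u_i=1-i/N$. From now on, $h_i$ and $\rho_i$ denote the specific numbers defined in this subsection. Let
\[
h(u)=(8-\ln u)^{1/3},\qquad h_i=h(u_{i-1}),\qquad\eta_i=h_i-3\qquad(1\leq i\leq N).
\]
The functions $uh(u)^2$ and $uh(u)^4$ increase on $(0,1]$, so they are at most $4$ and $16$, respectively. Since $h'(u)=-1/(3uh(u)^2)$, the differences $h_{i+1}-h_i$ increase with $i$ and are at least $1/(12N)$. Note that $h_1=2$ and $3<h_N\leq\sqrt N$.

Let $\mu_i$ be the mean of $\eta_{i+1},\dots,\eta_N$ for $0\leq i<N$. For $1\leq i<N$, put
\[
c_i=\frac{2|Y'(h_i)|}{u_i},\qquad s_i=\mu_i+c_i,\qquad\lambda_i=s_i+N^{-2}.
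\]
We need two estimates for these numbers.

First, $c_i=c(u_{i-1})$, where $c(u)=12\exp(-16)\,u^2h(u)^2/(u-1/N)$. For $2/N\leq u\leq1$,
\[
0<c(u)\leq24\exp(-16)\,uh(u)^2\leq\frac{10^{-3}}{h(u)^2},\qquad
c'(u)\leq48\exp(-16)\,h(u)^2\leq\frac{|h'(u)|}4.
\]
Thus $c_i-c_{i+1}\leq(h_{i+1}-h_i)/4$ for $1\leq i\leq N-2$. Because the differences of the $h_j$ increase,
\[
\mu_{i+1}-\mu_i=\frac{\mu_{i+1}-\eta_{i+1}}{N-i}\geq\frac{h_{i+1}-h_i}2.
\]
It follows that
\begin{equation}\label{slopes}
s_{i+1}-s_i\geq\frac1{48N},\qquad1\leq i\leq N-2.
\end{equation}

Second, let $1\leq i<N$ and $n=N-i$. For $j>i$ we have $h_j-h_i\leq(h_j^3-h_i^3)/(3h_i^2)$. The mean of $h_j^3-h_i^3$ over $j>i$ is $\frac1n\ln\bigl((n+1)^n/n!\bigr)\leq1$. Hence $\eta_{i+1}\leq\mu_i\leq\eta_i+1/(3h_i^2)$. Since also $\eta_1\leq\mu_0\leq\mu_1$, we get
\begin{equation}\label{means}
\eta_{i+1}\leq s_i\leq\lambda_i\leq\eta_i+\frac{0.35}{h_i^2},\qquad-1\leq\mu_0\leq-\frac{11}{12}.
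\end{equation}

Now define
\[
\kappa_N=-\eta_N^2/2,\qquad\kappa_i=\kappa_{i+1}+\lambda_i(h_{i+1}-h_i)\qquad(1\leq i<N).
\]
The numbers $\nu_i=\kappa_i+\eta_i^2/2$ satisfy $\nu_N=0$ and
\[
\nu_i-\nu_{i+1}=\Bigl(\lambda_i-\frac{\eta_i+\eta_{i+1}}2\Bigr)(h_{i+1}-h_i).
\]
We have $h_{i+1}\leq1.1h_i$, because $h_{i+1}^3\leq h_i^3+\ln2$. So by \eqref{means}, this difference lies between $0$ and $\frac12(1/h_i-1/h_{i+1})$. Summing gives $0\leq\nu_i\leq1/4$. In particular, $|\eta_i|,|s_i|,|\kappa_i|\leq N$, and
\begin{equation}\label{kappa}
\frac1N\sum_{i=1}^N\kappa_i\leq\frac14-\frac{\mu_0^2}2\leq-\frac{49}{288}.
\end{equation}
The residuals of the example are
\[
g_i=(\rho_i,\varepsilon\eta_i)\in\mathbb R^2,\qquad\rho_i=1+\varepsilon^2\kappa_i.
\]
They satisfy $|\rho_i-1|\leq N^{-5}$ and
\begin{equation}\label{gN}
\|g_N\|^2=1+\varepsilon^4\eta_N^4/4\geq1.
\end{equation}

\subsection{The operator and the iterates}

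Let $K$ be the convex hull of $0,g_1,\dots,g_N$, and let $\mathcal N_K$ be its normal cone operator. Every point of $K$ has the form $(\rho,\varepsilon(h-3))$ with $(\rho,h)\in\Omega$. Define $\widetilde F:K\to\mathbb R^2$ and $A$ by
\[
\widetilde F\bigl(\rho,\varepsilon(h-3)\bigr)=\bigl(\varepsilon^2F_1(\rho,h),\ \varepsilon F_2(\rho,h)\bigr),\qquad A=(\widetilde F+\mathcal N_K)^{-1}.
\]
The cycle sums of $\widetilde F$ are $\varepsilon^2$ times those of $F$. Normal vectors only add nonnegative terms to \eqref{cyc}. Inversion preserves \eqref{cyc}, since $\sum_k\langle w_k,z_k-z_{k+1}\rangle=\sum_k\langle z_k,w_k-w_{k-1}\rangle$. Hence $A$ is $m$-cyclically monotone by Lemma~\ref{lem:F}.

For each $x\in\mathbb R^2$, Brouwer's theorem gives a fixed point of $g\mapsto\operatorname{proj}_K(g+x-\widetilde F(g))$, and this point belongs to $Ax$. The Jacobian of $F$ has the positive definite symmetric part $\operatorname{diag}(-\varphi''Y,\varphi Y'')$, so $\widetilde F$ is strongly monotone on the compact convex set $K$. Thus $A$ is single-valued and Lipschitz continuous on $\mathbb R^2$. A continuous monotone map defined on the whole space is maximal monotone \cite[Chapter~20]{BC17}, so $A\in\mathcal M_m(\mathbb R^2)$.

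Define
\[
x_*=\widetilde F(0),\qquad x_N=\bigl(\varepsilon^2F_1(\rho_N,h_N),\,0\bigr),\qquad x_{i-1}=x_i+g_i/N.
\]
Clearly $Ax_*=0$. To show that the $x_i$ are the iterates of the PPA, we must check that $w_i=x_i-\widetilde F(g_i)$ lies in $\mathcal N_K(g_i)$ for $1\leq i\leq N$.

The vector $w_N$ is a positive multiple of $(0,1)$, and $g_N$ has the largest second coordinate in $K$. This settles $i=N$. For $i<N$, write $w_i=(\xi_i,\varepsilon\chi_i)$, where
\begin{align*}
\xi_i&=\frac1N\sum_{j>i}\rho_j+\varepsilon^2\bigl(F_1(\rho_N,h_N)-F_1(\rho_i,h_i)\bigr),\\
\chi_i&=u_is_i+\bigl(\varphi(\rho_i)-2\bigr)|Y'(h_i)|.
\end{align*}
By \eqref{phi} and $Y,|Y'|\leq1$, we have $|\xi_i-u_i|\leq2N^{-5}$ and $|\chi_i-u_is_i|\leq N^{-4}$. Hence $\xi_i\geq1/(2N)$, and $\tilde s_i=\chi_i/\xi_i$ satisfies $|\tilde s_i-s_i|\leq6N^{-3}<N^{-2}$. By \eqref{slopes}, we then have $\lambda_j\leq\tilde s_i$ for $j<i$ and $\lambda_j\geq\tilde s_i$ for $j\geq i$. Since
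\[
\langle w_i,g_{j+1}-g_j\rangle=\varepsilon^2\xi_i(\tilde s_i-\lambda_j)(h_{j+1}-h_j),
\]
the sequence $j\mapsto\langle w_i,g_j\rangle$ attains its maximum at $j=i$. This maximum equals $\xi_i(\rho_i+\varepsilon^2\tilde s_i\eta_i)$, which is positive and so exceeds $\langle w_i,0\rangle$. Therefore $w_i\in\mathcal N_K(g_i)$.

It remains to estimate $R$. The choice of $G$ gives $F_2(0,3)=GY'(3)=-1$, so
\[
x_0-x_*=\Bigl(1+\varepsilon^2\Bigl[\frac1N\sum_{i=1}^N\kappa_i+F_1(\rho_N,h_N)-F_1(0,3)\Bigr],\ \varepsilon(\mu_0+1)\Bigr).
\]
Here $0<F_1(0,3)\leq N$ and $0<F_1(\rho_N,h_N)\leq NY(h_N)\leq1/N$. By \eqref{kappa}, the first coordinate lies in $(0,1-\varepsilon^2/6]$. By \eqref{means}, the second lies in $[0,\varepsilon/12]$. Hence $R^2\leq1-\varepsilon^2/4$, while $\|g_N\|\geq1$ by \eqref{gN}. Finally, replacing $A$ by $A/(N\alpha)$ changes the step size to any $\alpha>0$ without changing the iterates. This proves our second theorem.

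\begin{theorem}\label{thm:lower}
Let $m\geq2$, $N\geq\tau_{m+5}$ and $\alpha>0$. There exist a Lipschitz continuous $A\in\mathcal M_m(\mathbb R^2)$, a zero $x_*$ of $A$, and a point $x_0\neq x_*$ such that the PPA with constant step size $\alpha$ satisfies
\[
\|g_N\|\geq\Bigl(1+\frac1{8N^6}\Bigr)\frac{\|x_0-x_*\|}{N\alpha}.
\]
\end{theorem}

We now combine the two theorems. For $N\geq2$, Theorem~\ref{thm:upper} with $m=\log^*N+12$ gives the upper bound in \eqref{main1}. The lower bound is trivial if $\log^*N\leq7$. Otherwise, Theorem~\ref{thm:lower} applies with $m=\log^*N-6$, since then $N>\tau_{m+5}$. The upper bound in \eqref{main2} follows from Theorem~\ref{thm:upper} and the inequality $(1-y)^{-1/2}\leq1+y$ for $0\leq y\leq1/2$. The lower bound follows from Theorem~\ref{thm:lower} with $N=\tau_{m+5}$, because $8N^6\leq2^N$.

\begin{corollary}
For all $N\geq2$ and $m\geq13$,
\[
\log^*N-5\leq m(N)\leq\log^*N+12,\qquad\frac1{\tau_{m+6}}\leq C_m-1\leq\frac1{\tau_{m-11}}.
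\]
The same estimates hold if $m(N)$ and $C_m$ are defined using only $\mathcal H=\mathbb R^2$ and constant step sizes.
\end{corollary}

Finally, we return to Definition~\ref{def:cert}. Fix the step sizes, let $x_*=0$, and let $m=\log^*N+12$. Consider the SDP that minimizes $\|x_0\|^2-T^2\|g_N\|^2$ over Gram matrices of $x_0,\dots,x_N$, subject to $S_\gamma\geq0$ for all cycles of length at most $m$. A closed walk splits into cycles, so each feasible point defines an $m$-cyclically monotone operator with a finite graph. Since Theorem~\ref{thm:upper} does not require maximality, the optimal value is $0$.

This SDP is strictly feasible. Indeed, run the PPA for $A=\operatorname{diag}(1,\dots,N+1)$ from $(1,\dots,1)$. After multiplication by $\prod_{j\leq N}(1+\alpha_jk)$, the $k$th coordinate of $x_i$ is a polynomial in $k$ of degree $N-i$. Hence $x_0,\dots,x_N$ are linearly independent. All $S_\gamma$ are positive, because $A$ is the gradient of a strictly convex function. By Slater's theorem the dual SDP has a solution, which is a certificate of order $m$. Conversely, any certificate proves \eqref{bound} on the class of the same order, so Theorem~\ref{thm:lower} restricts that order.

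\begin{corollary}
Let $N\geq2$. For all positive step sizes, the bound \eqref{bound} has a certificate of order $\log^*N+12$. For constant step sizes, it has no certificate of order $m$ with $2\leq m\leq\log^*N-6$.
\end{corollary}

\section{Concluding remarks}\label{sec:end}

The tight residual bound of the PPA for convex functions requires cyclic monotonicity of order $\log^*N+O(1)$. With a fixed large order $m$, the bound is eventually violated, but only by a relative amount $1/\tau_{m+O(1)}$. In particular, numerical performance estimation with $m=16$ would return the constant $1$ for every $N\leq2^{48}$, although that constant is wrong for large $N$.

We have not optimized the additive constants, and the exact values of $m(N)$ and $C_m$ remain undetermined. Our upper bounds do not cover $3\leq m\leq12$. For these orders Theorem~\ref{thm:lower} shows that \eqref{bound} eventually fails, and it would be interesting to find the first $N$ at which it does.

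\begin{thebibliography}{99}

\bibitem{Asp70} E.~Asplund, A monotone convergence theorem for sequences of nonlinear mappings, in \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part~1, AMS, 1970, pp.~1--9.

\bibitem{BH77} J.-B.~Baillon and G.~Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.}, 26 (1977), pp.~137--150.

\bibitem{BBBRW07} S.~Bartz, H.~H.~Bauschke, J.~M.~Borwein, S.~Reich and X.~Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, \emph{Nonlinear Anal.}, 66 (2007), pp.~1198--1223.

\bibitem{BC17} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BUGDT26} D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut and A.~Taylor, Finding simple proofs for first-order optimization, arXiv:2607.08753, 2026.

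\bibitem{DT14} Y.~Drori and M.~Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, \emph{Math. Program.}, 145 (2014), pp.~451--482.

\bibitem{GY20} G.~Gu and J.~Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, \emph{SIAM J. Optim.}, 30 (2020), pp.~1905--1921.

\bibitem{GY23} G.~Gu and J.~Yang, Tight convergence rate in subgradient norm of the proximal point algorithm, arXiv:2301.03175, 2023.

\bibitem{Gul91} O.~G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.}, 29 (1991), pp.~403--419.

\bibitem{JN61} F.~John and L.~Nirenberg, On functions of bounded mean oscillation, \emph{Comm. Pure Appl. Math.}, 14 (1961), pp.~415--426.

\bibitem{Mar70} B.~Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, \emph{Rev. Fran\c caise Informat. Recherche Op\'erationnelle}, 4 (1970), pp.~154--158.

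\bibitem{Mor65} J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France}, 93 (1965), pp.~273--299.

\bibitem{PS10} J.~Peypouquet and S.~Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, \emph{J. Convex Anal.}, 17 (2010), pp.~1113--1163.

\bibitem{Roc66} R.~T.~Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.}, 17 (1966), pp.~497--510.

\bibitem{Roc70} R.~T.~Rockafellar, Monotone operators associated with saddle-functions and minimax problems, in \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part~1, AMS, 1970, pp.~241--250.

\bibitem{Roc76} R.~T.~Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.}, 14 (1976), pp.~877--898.

\bibitem{THG17siopt} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur, Exact worst-case performance of first-order methods for composite convex optimization, \emph{SIAM J. Optim.}, 27 (2017), pp.~1283--1313.

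\bibitem{THG17mp} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.}, 161 (2017), pp.~307--345.

\end{thebibliography}

\end{document}
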